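\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\out}{i_{\mathrm{out}}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\begin{document}
\title{MESHA Revisited: A Corrected Equilibrium Guarantee\\ with a One-Deviation Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Zhong state a failure probability bound for Mechanism-Enforced Sequential Halving (MESHA) that is meant to hold at every Nash equilibrium of every strategic linear bandit. We show that the statement is false in this generality. On an eight-armed instance with three nearly tied arms, there is an exact equilibrium in which an arm with gap $1/2$ is selected with probability bounded away from zero, however large the budget. We then prove their bound, with the same constants and for every equilibrium, under one added condition on the smallest gap. The condition holds whenever the target accuracy is at most that gap. On each fixed instance it also holds for all nontrivial target accuracies once the budget is large enough. The proof considers a single deviation, in which the optimal arm always reports the same unit vector, and its only probabilistic tool is the scalar Chernoff bound.
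\end{abstract}

\section{Introduction}

Suppose that an employer has $T$ interviews in which to find the best of $K$ applicants, and that applicants may write what they like in their profiles. To certify the hiring procedure, one could try to work out what every applicant writes in equilibrium. It is easier to show that the best applicant has one way of filling in the form that almost always gets the job. In equilibrium she must do at least as well, and then the employer has succeeded too.

We apply this reasoning to MESHA, the algorithm of Li and Zhong \cite{mesha} for Best Arm Identification (BAI) in strategic linear bandits. It gives a short proof of their main bound \cite[Theorem~6]{mesha} provided that the best arm is not nearly tied with another. We therefore do not prove their theorem exactly as stated. That is impossible, because we also show that near ties can make it false.

\subsection{Literature Review}

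\textbf{Best Arm Identification.} MESHA is built on Sequential Halving, due to Karnin, Koren and Somekh \cite{karnin}. Zhao et al.\ \cite{zhao} bounded the probability that Sequential Halving misses every near-optimal arm, with no condition on the smallest gap. The obstruction found here is thus caused by the arms' incentives. Our union bound over epochs and rivals is the usual one for elimination algorithms.

\textbf{Bandits with Strategic Arms.} The closest work is \cite{mesha}, which contains the only earlier argument for the bound that we know of. We take from it the model, the algorithm and the trace estimate in Lemma~\ref{lem:score}(a). Its Grim Trigger Condition (GTC) derives from Kleine Buening et al.\ \cite{kleine}, whose regret analysis assumes a constant optimality gap. Bounding all equilibria through one safe deviation is a standard idea. In bandits it is used, for example, by Esmaeili, Shin and Slivkins \cite{esmaeili}. Braverman et al.\ \cite{braverman} showed that threats can sustain approximate equilibria in which arms jointly underperform. Our counterexample uses that idea, together with the public lottery and player-specific punishments familiar from folk theorems \cite{fm}.

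\subsection{Contributions}
\begin{itemize}
\item \textbf{A One-Deviation Proof.} Theorem~\ref{thm:main} gives the bound of \cite{mesha} under a gap condition. Its proof, in Section~\ref{sec:proof}, needs no description of equilibrium play and no concentration result for ridge regression.
\item \textbf{Failure of the Unrestricted Statement.} Theorem~\ref{thm:counter} shows that, without some such condition, no bound tending to zero with $T$ holds uniformly over instances and equilibria. The two proofs are independent.
\end{itemize}

\section{Problem Formulation}
We recall the model of \cite{mesha}. Throughout, $\log$ is the natural logarithm.

\subsection{Underlying Dynamics}
There are $K\ge2$ arms with means $\mu_i=\langle\theta^*,x_i\rangle$, where $\theta^*$ and the true features $x_i$ lie in the unit ball of $\mathbb{R}^d$. The optimal arm $i^*$ is unique. Write $\Delta_i=\mu_{i^*}-\mu_i\le2$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$.

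In round $t\le T$, each arm $i$ reports a vector $x_{t,i}$ in the unit ball. The learner pulls an arm $i_t$ and receives $r_{t,i_t}=\mu_{i_t}+\eta_t$. The $\eta_t$ are independent, centered and $1$-sub-Gaussian. We use the Chernoff bound in the following form: if $\mathbb{E}e^{aX}\le e^{a^2v/2}$ for all real $a$, then
\begin{equation}\label{eq:chernoff}
\PP(X\ge u)\le e^{-u^2/(2v)}\qquad(u\ge0).
\end{equation}

\subsection{Arm Utility Function and Nash Equilibrium}
As in \cite[Section~II-B]{mesha}, a strategy $\sigma_i$ chooses $x_{t,i}$ as a function of the history $\{(x_{s,i_s},r_{s,i_s})\}_{s<t}$. The arms know the algorithm and see which arm is pulled. Let $\out$ be the learner's output.

\begin{definition}
The utility of arm $i$ under a profile $\bs$ is $U_i(\bs)=\PP_{\bs}(\out=i)$. The profile is a Nash Equilibrium (NE) if $U_i(\bs)\ge U_i(\sigma_i',\bs_{-i})$ for every arm $i$ and every strategy $\sigma_i'$.
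\end{definition}

\section{The MESHA Algorithm}

\subsection{Scores and the Grim Trigger Condition}
Given a target accuracy $\zeta$, MESHA sets
\[
R=\lceil\log_2K\rceil,\qquad
\delta=\frac{R^2}{T}\exp\Big(-\frac{T\zeta^2}{18Kd^2\log^2(1+T/R)}\Big).
\]
It runs for $R$ epochs, starting from $\mathcal A_0=\{1,\dots,K\}$. In epoch $r$ it pulls every arm of $\mathcal A_{r-1}$ exactly $n=\lfloor T/(|\mathcal A_{r-1}|R)\rfloor$ times.

Let $z_1,\dots,z_n$ and $y_1,\dots,y_n$ be one arm's reports and rewards at these pulls, and let $\bar y$ be its average reward. Its \emph{score} $\hat\mu$ is given by
\[
V=I+\sum_t z_tz_t^\top,\qquad \hat\theta=V^{-1}\sum_t y_tz_t,\qquad
\hat\mu=\frac1n\sum_t\langle\hat\theta,z_t\rangle .
\]
The arm passes the GTC check if
\begin{equation}\label{eq:gtc}
\hat\mu-\frac{\beta}{n}\sum_t\|z_t\|_{V^{-1}}\le\bar y+\sqrt{\frac{2\log(2/\delta_r)}{n}},
\qquad\text{where }\beta=1+\sqrt{d\log\frac{1+n}{\delta_r}} .
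\end{equation}
The set $\mathcal A_r$ consists of the $\lceil K/2^r\rceil$ passing arms with the highest scores, or of all passing arms if there are fewer. The arm in $\mathcal A_R$ is the output.

Both $\delta_r=\delta/(KR)$ and $\delta_r=\delta/(2KR)$ occur in \cite{mesha}, and we allow either in each place. Ties may be broken arbitrarily. The pulls of an epoch may follow any fixed order, such as round robin or arm by arm. If every arm is eliminated, we count a failure and set $\Delta_{\out}=2$.

\subsection{Failure Probability Bound of MESHA}
Put
\[
L=\log_2(1+T/R),\qquad E=\frac{T\zeta^2}{18Kd^2L},
\]
and call $\zeta$ \emph{admissible} if $\zeta\ge12d\sqrt{K\log_2K}\,\log(1+T)/\sqrt T$.

\begin{theorem}\label{thm:main}
Let $\zeta$ be admissible and suppose that
\begin{equation}\label{eq:gap}
\Delta_{\min}\ge\zeta\sqrt{R/L}.
\end{equation}
Then every Nash equilibrium under MESHA satisfies
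\begin{equation}\label{eq:bound}
\PP(\Delta_{\out}\ge\zeta)\le\frac{R^2}{T}\,e^{-E}.
\end{equation}
\end{theorem}

Theorem~6 of \cite{mesha} is this statement without \eqref{eq:gap}. The appendix of \cite{mesha} ends with a weaker inequality, in which $\log^2(1+T/R)$ replaces $L$. We prove the stronger form, and our counterexample applies to both.

\begin{remark}[Scope of the Gap Condition]
Only admissible $\zeta\le2$ matter, since the event in \eqref{eq:bound} is empty for $\zeta>2$. For these we have $L\ge R$ (Appendix~\ref{app:constants}), so \eqref{eq:gap} holds whenever $\zeta\le\Delta_{\min}$. It also holds for all $\zeta\le2$ once $T\ge R\,2^{4R/\Delta_{\min}^2}$. Hence, on every fixed instance, the statement of \cite{mesha} is true for all sufficiently large budgets.
\end{remark}

\subsection{Comparison with the Original Analysis}
The argument of \cite{mesha} aims to show that, in equilibrium, every active arm passes the GTC check and has a score close to its mean. It uses a separate deviation argument for each claim, along with the confidence ellipsoid and the elliptical potential lemma of \cite{abbasi}. Our proof needs neither claim and neither tool, and it invokes the equilibrium property once. The second claim is in fact false, as the next section shows.

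\section{Further Discussion on Nearly Tied Arms}

\begin{theorem}\label{thm:counter}
Let $K=8$, $d=1$, $\zeta=1/2$ and $T=24n$. There is a constant $c>0$ such that, for all large $n$, some instance has a pure Nash equilibrium under MESHA with $\PP(\Delta_{\out}\ge\zeta)=c$.
\end{theorem}

For large $n$ this $\zeta$ is admissible, and the right side of \eqref{eq:bound} is below $9/T$. So Theorem~\ref{thm:counter} contradicts \cite[Theorem~6]{mesha}. In the equilibrium, three strong arms lower their scores and let four hopeless arms decide by lottery who advances. A strong arm that refuses is given the opponents that suit it least.

\subsection{The Instance}
\begin{example}
Number the arms in the order of their last pulls in epoch~1. Let the noise be i.i.d.\ uniform on $[-n^{-2},n^{-2}]$, and let $\tau=n^{-2}/\sqrt{6n}$ be the standard deviation of an average of $2n$ noise terms. Take $\theta^*=1$ and $x_i=\mu_i$, where
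\[
(\mu_1,\dots,\mu_8)=\big(1,\ 1-\tau,\ 1-5\tau,\ \tfrac12,\ \tfrac14,\ \tfrac14,\ \tfrac14,\ \tfrac14\big).
\]
\end{example}

We index the noise by epoch, arm and pull number, which does not change the law of play. The next two lemmas are proved in Appendix~\ref{app:example}.

\begin{lemma}\label{lem:max}
For large $n$, in every epoch and for every noise realization, an arm maximizes its score by always reporting $1$. No sequence of reports fails the GTC check.
\end{lemma}

The three epochs therefore have $8$, $4$ and $2$ arms, each pulled $n$, $2n$ and $4n$ times respectively. Suppose that all arms report $1$ after epoch~1. Let $p_i$ be the probability that arm $i$ wins from $\mathcal A_1=\{1,2,3,4\}$, and let $q_{ij}$ be the probability that it wins from $\mathcal A_2=\{i,j\}$.

\begin{lemma}\label{lem:odds}
For distinct $i,j\le3$, the numbers $p_i$ and $q_{ij}$ converge as $n\to\infty$. Their limits satisfy $p_1>q_{12}$, $q_{23}>p_2$ and $q_{32}>p_3$.
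\end{lemma}

The first inequality says that arm~1 benefits from the presence of arm~3, which sometimes knocks out arm~2.

\subsection{The Equilibrium}
\begin{proof}[Proof of Theorem~\ref{thm:counter}]
By Lemma~\ref{lem:odds} we can fix a small $\varepsilon>0$ such that, with $\alpha=1-\varepsilon-\varepsilon^2$ and for all large $n$,
\begin{equation}\label{eq:ic}
u_1:=\alpha p_1>q_{12},\qquad
u_2:=\alpha p_2+\varepsilon q_{23}>p_2,\qquad
u_3:=\alpha p_3+\varepsilon q_{32}>p_3 .
\end{equation}

\textbf{Strategies.} In epochs 2 and 3 every arm reports $1$. In epoch~1, arms $1,2,3,4$ report the constants $1/\sqrt{10n}$, $1/\sqrt{8n}$, $1/\sqrt{9n}$ and $1$. Arms $5,\dots,8$ report $1/\sqrt n$ at their first $n-1$ pulls. At the last pull, the first $h$ of them play \emph{high} by reporting $1/\sqrt n$ again, and the others play \emph{low} by reporting $1$. The number $h$ is chosen as follows.
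\begin{itemize}
\item If arm 1 has made an unprescribed report at one of its pulls, then $h=1$.
\item Otherwise, if arm 2 or arm 3 has done so, then $h=0$.
\item Otherwise $h=0,1,3$ with probabilities $\alpha,\varepsilon,\varepsilon^2$, according to which of three intervals contains the last reward of arm~4 in epoch~1.
\end{itemize}
By the numbering of the arms, the history determines $h$ before it is needed.

\textbf{Outcome.} The prescribed reports give an arm of mean $\mu$ a first-epoch score within $n^{-2}$ of $\mu(\sum z_t)^2/\big(n(1+\sum z_t^2)\big)$. Uniformly in the noise, the scores therefore converge to the following values.
\[
\begin{array}{cccccc}
\text{arm }4&\text{high}&\text{arm }2&\text{arm }3&\text{arm }1&\text{low}\\ \hline
1/2&1/8&1/9&1/10&1/11&1/12
\end{array}
\]
For large $n$, the cases $h=0,1,3$ thus give $\mathcal A_1=\{1,2,3,4\}$, $\{2,3,4,5\}$ and $\{4,5,6,7\}$. Each arm $i\le3$ has utility $u_i$. Arm~4, whose gap is $1/2$, wins with the remaining probability $c=\varepsilon^2$. We now check all unilateral deviations.

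\textbf{Arms 5 to 8.} By Lemma~\ref{lem:max}, such an arm scores below arm~4 in every epoch, whatever it reports. It can never win.

\textbf{Arm 4.} Its reports do not affect $h$. If $h\le1$, arm~2 survives epoch~1, and then one of arms $1,2,3$ has the top score in each later epoch. So arm~4 cannot win with probability above $\varepsilon^2$.

\textbf{Arms 1 to 3.} Let arm $i\le3$ deviate. If it reaches epoch~3, its opponent is the best scorer in epoch~2 among the other three arms of $\mathcal A_1$. Its own reports after epoch~1 do not affect who that is. Ties among arms that report $1$ have probability zero, so by Lemma~\ref{lem:max} we may assume that arm $i$ reports $1$ after epoch~1.

Let $D$ be the event that arm $i$ makes an unprescribed report at a pull in epoch~1. This event is decided before the last pull of arm~4, so it is independent of the lottery and of all later noise. Given $D^c$, arm $i$ wins with probability $u_i$. Given $D$, there are two cases.
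\begin{itemize}
\item If $i=1$, then $h=1$. Either arm~1 is eliminated or $\mathcal A_1=\{1,2,4,5\}$, so it wins with probability at most $q_{12}$.
\item If $i\in\{2,3\}$, then $h=0$. Either arm $i$ is eliminated or $\mathcal A_1=\{1,2,3,4\}$, so it wins with probability at most $p_i$.
\end{itemize}
By \eqref{eq:ic}, the deviation is not profitable.
\end{proof}

This locates the error in the proof of \cite[Theorem~6]{mesha}. That proof derives a lower bound on equilibrium scores from the assertion that an arm with too low a score gains utility by raising it. Here arm~1 has mean $1$ and a score near $1/11$. Raising the score would lower its utility, because the other arms would react.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

For an epoch with $n$ pulls per arm, write $\kappa=n/(n+1)$ and $g=\beta\sqrt d+\sqrt{2\log(2/\delta_r)}$. We need two deterministic facts about scores.

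\begin{lemma}\label{lem:score}
\emph{(a)} An arm that passes the GTC check has $\hat\mu\le\bar y+g/\sqrt n$.

\emph{(b)} An arm that always reports the same unit vector has $\hat\mu=\kappa\bar y$, and it passes if $\bar y\ge-\sqrt{n+1}$.
\end{lemma}
\begin{proof}
(a) We have $\sum_t\|z_t\|_{V^{-1}}^2=\operatorname{tr}(I-V^{-1})\le d$. Hence $\sum_t\|z_t\|_{V^{-1}}\le\sqrt{nd}$, and the claim follows from \eqref{eq:gtc}.

(b) The reported vector $z$ satisfies $Vz=(n+1)z$, so $\hat\mu=\kappa\bar y$ and $\|z\|_{V^{-1}}=1/\sqrt{n+1}$. If $\bar y\ge-\sqrt{n+1}$, then $\hat\mu-\bar y=-\bar y/(n+1)\le\beta/\sqrt{n+1}$, which implies \eqref{eq:gtc}.
\end{proof}

The next lemma only evaluates the constants of \cite{mesha}. The arithmetic is in Appendix~\ref{app:constants}.

\begin{lemma}\label{lem:constants}
Let $\zeta\le2$ be admissible and assume \eqref{eq:gap}. Then $KT\le e^{0.2E}$, and in every epoch
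\[
n\ge1000,\qquad \sqrt n\,\Delta_{\min}\ge4.2\,d\sqrt E,\qquad g+1/\sqrt n\le2d\sqrt E .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\zeta\le2$. Fix an equilibrium $\bs$. Let $\bs'$ be the profile in which $i^*$ always reports a fixed unit vector and the other arms keep their strategies.

\textbf{One epoch under $\bs'$.} Condition on the history at the start of an epoch in which $i^*$ is active. This fixes $n$ and the active set. Let $\bar\eta_i$ be the average noise of arm $i$ in this epoch. By Lemma~\ref{lem:constants},
\[
u:=2.2\sqrt{E/n}\ \le\ \Delta_{\min}-\frac1n-\frac g{\sqrt n}\ \le\ 2 .
\]
There are two ways for $i^*$ to be eliminated. It may fail the GTC check. By Lemma~\ref{lem:score}(b), its average reward is then below $-3$, so
\[
-\bar\eta_{i^*}\ge2\ge u .
\]
Otherwise some passing arm $i\ne i^*$ scores at least as much as $i^*$. By Lemma~\ref{lem:score}, we then have $\kappa(\mu_{i^*}+\bar\eta_{i^*})\le\mu_i+\bar\eta_i+g/\sqrt n$. Since $\kappa\mu_{i^*}\ge\mu_{i^*}-1/n$, this gives
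\[
\bar\eta_i-\kappa\bar\eta_{i^*}\ge u .
\]
These are at most $K$ events, and they involve only the noise, however the other arms react. By \eqref{eq:chernoff} with $v=2/n$, each has probability at most $e^{-nu^2/4}=e^{-1.21E}$.

\textbf{From $\bs'$ to $\bs$.} If $i^*$ survives all $R$ epochs, it is the output. The equilibrium inequality for $i^*$, a union bound and $KT\le e^{0.2E}$ now give
\[
\PP_{\bs}(\Delta_{\out}\ge\zeta)\le1-U_{i^*}(\bs)\le1-U_{i^*}(\bs')\le KR\,e^{-1.21E}\le\frac{R^2}{T}\,e^{-E}.\qedhere
\]
\end{proof}

\section{Conclusion and Future Directions}
When the optimal arm can secure its own selection, one deviation proves the guarantee for MESHA at every equilibrium. When several arms are nearly tied, the guarantee can fail. We do not claim that \eqref{eq:gap} is the weakest sufficient condition. Our counterexample uses small bounded noise and strategies that react to past reports, both of which the model permits. We do not know whether a gap-free bound holds when the arms cannot see one another's reports, or when the noise is standard Gaussian.

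\appendices
\section{Proof of Lemma~\ref{lem:constants}}\label{app:constants}
Let $\Lambda=\log(1+T)$. Admissibility and $\zeta\le2$ give $T\ge36\Lambda^2K\log_2K$. Since $K\log_2K\ge2R$, we get $T\ge T/R\ge72\log^2(1+T)$. Substituting repeatedly from $T\ge1$ yields $T\ge34$, then $T\ge900$, then $T/R\ge3300>e^8$. Thus $\Lambda\ge\log(1+T/R)\ge8$.

Since $R\le2\log_2K$, we also get $T/(KR)\ge18\Lambda^2\ge1152$. Hence $L\ge\log_2(2K)\ge R$, and $n\ge\lfloor T/(KR)\rfloor\ge0.98\,T/(KR)\ge1000$. By \eqref{eq:gap},
\[
n\Delta_{\min}^2\ge0.98\cdot18\,d^2E=(4.2\,d)^2E .
\]

Admissibility and $L\le\Lambda/\log2$ give $E\ge8\Lambda\log K$. Therefore
\[
E\ge44,\qquad \log K\le E/64,\qquad \Lambda\le0.181E,
\]
and so $\log(KT)\le0.2E$. The fraction in the exponent of $\delta$ equals $E/(\log2\cdot\log(1+T/R))\le0.181E$. For either choice of $\delta_r$,
\[
\log\frac2{\delta_r}\le\log\frac{1+n}{\delta_r}\le2\log K+2\Lambda+0.181E\le0.76^2E .
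\]
It follows that $g+1/\sqrt n\le d\big(0.76(1+\sqrt2)\sqrt E+1.04\big)\le2d\sqrt E$, where the last step uses $E\ge44$. \hfill$\square$

\section{Proofs of Lemmas~\ref{lem:max} and \ref{lem:odds}}\label{app:example}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Consider an arm that is pulled $m\le8n$ times in an epoch, and let $\kappa=m/(m+1)$. Its score is
\[
\hat\mu=\frac{(\sum z_t)(\sum y_tz_t)}{m(1+\sum z_t^2)} .
\]
All rewards are positive, so replacing each $z_t$ by $|z_t|$ does not lower the score. To bound it we may thus assume $z_t\in[0,1]$.

Put $a_t=(1+y_t/\bar y)/2$. Then $\sum a_t=m$, and $a_t=1+O(n^{-2})\ge\kappa$ for large $n$. Therefore
\[
\sum a_tz_t=m-\sum a_t(1-z_t)\le m-\kappa\sum(1-z_t)=\kappa\Big(1+\sum z_t\Big).
\]
By the AM--GM and Cauchy--Schwarz inequalities,
\[
\Big(\sum z_t\Big)\Big(\sum y_tz_t\Big)\le\bar y\Big(\sum a_tz_t\Big)^2\le\bar y\,\kappa^2(m+1)\Big(1+\sum z_t^2\Big).
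\]
So $\hat\mu\le\kappa\bar y$, with equality when every $z_t$ is $1$. In particular $\hat\mu\le\bar y$, and \eqref{eq:gtc} holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:odds}]
Start from $\mathcal A_1=\{1,2,3,4\}$, and let $w_i$ be the probability that arm $i$ has the lowest average reward among arms $1,2,3$ in epoch~2. That arm and arm~4 are eliminated, so
\[
p_1=w_3q_{12}+w_2q_{13},\qquad p_2=w_3q_{21}+w_1q_{23},\qquad p_3=w_2q_{31}+w_1q_{32}.
\]
By the central limit theorem, the variables $(\bar y-1)/\tau$ of arms $1,2,3$ converge to independent normal variables with means $0,-1,-5$. The variance is $1$ in epoch~2 and $1/2$ in epoch~3. All the probabilities above therefore converge, and we use the same symbols for their limits.

Let $\Phi$ be the standard normal distribution function. Every $w_i$ is positive, $q_{ji}=1-q_{ij}$, and
\[
q_{12}=\Phi(1),\qquad q_{13}=\Phi(5),\qquad q_{23}=\Phi(4).
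\]
As $q_{21}<q_{23}$ and $q_{31}<q_{32}$, we obtain $p_2<q_{23}$ and $p_3<q_{32}$.

Comparing densities shows that $\Phi(-x-a)\le e^{-ax}\Phi(-x)$ for $a,x\ge0$. Arm~1 can be lowest only if it is below arm~3, and arm~3 is not lowest if arm~2 is below it. Hence
\[
w_1\le\Phi(-5/\sqrt2)\le e^{-2}\,\Phi(-4/\sqrt2)\le e^{-2}(w_1+w_2).
\]
Using $w_1+w_2+w_3=1$ and $\Phi(5)-\Phi(1)>0.15>e^{-2}$, we conclude that
\[
p_1-q_{12}=(w_1+w_2)(q_{13}-q_{12})-w_1q_{13}\ge(w_1+w_2)\big(\Phi(5)-\Phi(1)-e^{-2}\big)>0.\qedhere
\]
\end{proof}

\end{document}
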